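\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ppn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\hloc}{\mathcal{H}_{\mathrm{loc}}}
\newcommand{\tP}{\widetilde\Phi}
\newcommand{\sP}{\Phi^{\sharp}}
\newcommand{\SB}{S_{\mathrm{B}}}
\newcommand{\lwc}{\to_{\mathit{lwc}}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\pd}{\partial}

\title{The Bethe prediction on unimodular trees of finite entropy}
\author{Claude}
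\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study factor models with finitely many spins on sparse graphs converging locally to a unimodular random tree. Dembo, Montanari and Sun related the Bethe prediction for the free energy to the supremum of a nonconcave functional, taken over marginals which are measurable functions of the tree. We assume that the tree has finite mean degree and finite entropy, as does every unimodular Galton--Watson tree of finite mean degree. For every permissive model, at every temperature, we prove that the supremum is attained and equals the annealed free energy of the graphs approximating the tree. It follows that if the free energy is determined by the local limit, then it equals the Bethe prediction. For homogeneous models it also follows that the belief propagation equations have a tree-measurable solution.

On Erd\H{o}s--R\'enyi graphs and configuration models the prediction is an upper bound, with no convexity assumption. When it is exact there, every local limit of the Gibbs measure is a mixture of unimodular Markov chains. For positive interactions, all configuration models with hidden types approximating the tree have the same free energy if and only if random marginals do not increase the supremum. This holds for all vertex-dependent fields and all trees of finite entropy exactly when the interaction is log-supermodular for some ordering of the spins.
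\end{abstract}

\section{Introduction}

Fix a finite set $\X$ of \emph{spins} and a finite set $\A$ of \emph{marks}. On a finite graph $G=(V,E)$ whose vertices carry marks $a_i\in\A$, the \emph{factor model} is the probability measure
\begin{equation}\label{e:fm}
\nu_G(\si)=\frac1{Z_G}\prod_{(ij)\in E}\psi(\si_i,\si_j)\prod_{i\in V}\bar\psi_{a_i}(\si_i),\qquad \si\in\X^V .
\end{equation}
The \emph{interaction} $\psi\ge0$ is symmetric and the \emph{fields} $\bar\psi_a$ are positive. We write $\xi=\log\psi$ and $\bar\xi_a=\log\bar\psi_a$. The model is \emph{homogeneous} if there is only one mark. It is always assumed \emph{permissive}: some spin $\si^{\mathrm p}$ satisfies $\psi(\si^{\mathrm p},\cdot)>0$. Examples are the Ising and Potts models of either sign, and the independent set model. For a sequence of possibly random graphs $G_n$ on $n$ vertices, the object of interest is the limit of
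\[
\phi_n=n^{-1}\E\log Z_{G_n}.
\]

Dembo, Montanari and Sun \cite{DMS} formulated a \emph{Bethe prediction} for this limit which applies to any locally tree-like sequence. It is the supremum of the Bethe functional over those belief propagation fixed points which are measurable functions of the limiting tree. They verified it for the ferromagnetic Ising model, extending \cite{DM}, and in uniqueness regimes of other models. For general models they left several matters open. They identified the prediction with a variational problem over an infinite-dimensional local polytope, but only under the hypothesis that this problem has a maximizer \cite[Theorem 1.18]{DMS}. Without that hypothesis it is not clear that there is any fixed point to evaluate. They suggested a link between the variational problem and large deviations \cite[Remark 1.19]{DMS}. They also raised the possibility of decomposing local limits of \eqref{e:fm} into unimodular Markov chains \cite[Remark 2.7]{DMS}. Behind all of this lies a basic question: if the free energy is determined by the local limit, must it be given by their formula?

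The picture is clearest on regular trees, where the variational problem is finite-dimensional. There its value is the annealed free energy of the random regular graph \cite{DMSS}, and annealed local limits are studied in \cite{CLRY}. The prediction is known for the ferromagnetic Potts model on regular graphs \cite{DMSS,BBC,CH}, and its bipartite version holds for all models on random bipartite regular graphs \cite{GSV}. On irregular random graphs, replica symmetric upper bounds come from interpolation, which requires a convexity property of the interaction \cite{FL,PT}. Conditioning the first moment on neighborhoods of large depth is a central device in \cite{DSS}. It was related to the Bethe functional by Bapst and Coja-Oghlan \cite{BCO}, who obtained sufficient conditions for the replica symmetric formula. Gibbs measures on random graphs are known to split into approximate belief propagation fixed points \cite{COP}, but these need not be functions of the local geometry.

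In this paper we treat all permissive models on limiting trees of \emph{finite entropy}, a class which contains the Galton--Watson trees. We show that the variational problem has a maximizer, and that its value is an annealed free energy. This answers the question above in the affirmative for such trees. For positive interactions we then give a criterion, stated on the tree, for the free energy to be insensitive to hidden structure in a random graph. Finally we classify the interactions which satisfy this criterion in all fields.

The obstacle to finding a maximizer is that the local polytope is compact only in the weak topology, while the Bethe entropy is not concave. Solving the belief propagation equations in distribution does not help, since such a solution need not be a function of the tree; this is the endogeny problem of \cite{AB}. We show that the Bethe entropy is a difference of two entropies: that of the tree with its spins, and that of the tree alone. The first is upper semicontinuous, and the second is a constant which is finite by hypothesis. The entropy in question is that of Bordenave and Caputo \cite{BC}; see also \cite{BBS}. The difference formula adapts to random trees the Abramov--Rokhlin formula and the characterization of Markov chains which Bowen \cite{Bowen} proved for free group actions. We prove the versions that we need, assuming only a first moment on the degree.

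\subsection{Unimodular trees and the Bethe prediction}

Trees are locally finite, marked, and taken up to isomorphism. We write $o$ for the root, $\pd x$ for the set of neighbors of $x$, and $D_x=|\pd x|$. The component of $x$ after deleting the edge $(xy)$, rooted at $x$, is $T_{x\to y}$. \emph{Every law $\mu$ on rooted trees in this paper has mean degree $\bar d=\E_\mu D_o\in(0,\infty)$.} Its edge-rooted version is
\[
\vec\mu(f)=\bar d^{\,-1}\,\E_\mu\sum_{j\in\pd o}f(T,o\to j),
\]
and $\mu$ is \emph{unimodular} if $\vec\mu$ is invariant under reversal of the root edge \cite[Proposition 2.2]{AL}. The same definition applies to trees with further labels. We write $G_n\lwc\mu$ if the marked neighborhoods of a uniform vertex of $G_n$ converge in law to those of $\mu$, and its degree is uniformly integrable.

Let $H$ denote Shannon entropy. For a law $\pi$ on $\X^2$, let $I(\pi)$ be the mutual information of its coordinates.

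\begin{dfn}\label{d:bethe}
A family of \emph{marginals} $\bh$ on $T$ consists of laws $\bar h_x$ on $\X$ and couplings $\bh_{xy}$ of $\bar h_x$ with $\bar h_y$, such that $\bh_{yx}$ is the transpose of $\bh_{xy}$. For a unimodular pair $(T,\bh)$ define the \emph{Bethe entropy} and the \emph{Bethe functional} by
\begin{align*}
\SB(\bh)&=\E\Big[H(\bar h_o)-\frac12\sum_{j\in\pd o}I(\bh_{oj})\Big],\\
\Phi(\bh)&=\SB(\bh)+\E\Big[\langle\bar\xi_{a_o}\rangle_{\bar h_o}+\frac12\sum_{j\in\pd o}\langle\xi\rangle_{\bh_{oj}}\Big].
\end{align*}
The \emph{local polytope} $\hloc$ consists of the families in which $\bar h_x$ and $\bh_{xy}$ are measurable functions of $(T,x)$ and $(T,x\to y)$. For $T\sim\mu$ we set
\[
\tP_\mu=\sup_{\bh\in\hloc}\Phi(\bh),\qquad
\sP_\mu=\sup\{\Phi(\bh):(T,\bh)\text{ is unimodular}\}.
\]
Thus $\tP_\mu\le\sP_\mu$. We say that there is \emph{no symmetry breaking} if $\tP_\mu=\sP_\mu$.
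\end{dfn}

Each $\bh\in\hloc$ defines a \emph{unimodular Markov chain} $\nu^{\bh}$. This is the law of $(T,\si)$ where, given $T\sim\mu$, the spins form the tree-indexed Markov chain with marginals $\bh$.

For a homogeneous model, let $\mathcal H^\star$ be the set of measurable functions $h_{x\to y}$ of $(T,x\to y)$ which solve the belief propagation equations
\begin{equation}\label{e:bp}
h_{x\to y}(\si)\propto\bar\psi(\si)\prod_{v\in\pd x\setminus y}\ \sum_{\si'}\psi(\si,\si')h_{v\to x}(\si').
\end{equation}
It is embedded in $\hloc$ by $\bh_{xy}(\si,\si')\propto h_{x\to y}(\si)\psi(\si,\si')h_{y\to x}(\si')$. By \cite[Theorem 1.18(b)]{DMS}, any maximizer of $\Phi$ over $\hloc$ comes from $\mathcal H^\star$. So if a maximizer exists, then $\tP_\mu=\max_{\mathcal H^\star}\Phi$. We call $\tP_\mu$ the \emph{Bethe prediction}, with or without marks.

We next define the entropy of $\mu$. A \emph{coloring} $z$ gives colors from a finite set to the vertices and directed edges of a marked tree, as a function of the tree rooted at that vertex or edge. Listing $\pd o$ in uniformly random order, the \emph{star} and the \emph{edge} of $z$ are
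\[
z_\star=\big(D_o,\ z_o,\ (z_{o\to j},z_{j\to o})_{j\in\pd o}\big)\text{ under }\mu,\qquad
z_e=(z_{x\to y},z_{y\to x})\text{ under }\vec\mu .
\]
Put
\[
S(z)=H(z_\star\mid D_o)-\frac{\bar d}2H(z_e).
\]
The basic colorings record $T_{x\to y}$ to finite depth, ignoring what lies behind vertices of large degree. Set $c^{k,1}_{x\to y}=a_x$ and
\begin{equation}\label{e:ck}
c^{k,r+1}_{x\to y}=
\begin{cases}
\big(a_x,\ \text{the multiset }\{c^{k,r}_{v\to x}:v\in\pd x\setminus y\}\big)&\text{if }D_x\le k,\\
(a_x,*)&\text{if }D_x>k.
\end{cases}
\end{equation}
Each vertex is colored by its mark, and $c^k=c^{k,k}$. Note that $c^{k,r}_{x\to y}$ determines $c^{k',r'}_{x\to y}$ for $k'\le k$ and $r'\le r$.

\begin{dfn}\label{d:ent}
The \emph{entropy} of a unimodular law $\mu$ is $\Sigma(\mu)=\lim_kS(c^k)$; the sequence is nonincreasing by Lemma \ref{l:refine}. We say that $\mu$ has \emph{finite entropy} if $\Sigma(\mu)>-\infty$.
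\end{dfn}

The entropy is finite whenever $T_{x\to y}$ and $T_{y\to x}$ have finite mutual information under $\vec\mu$ (Lemma \ref{l:finite}). This covers unimodular Galton--Watson trees, their versions with finitely many hidden types, and universal covers of finite graphs.

\subsection{Application to random graphs}

By a \emph{Galton--Watson sequence} we mean either the Erd\H{o}s--R\'enyi graphs $G(n,c/n)$, or the configuration model on degree sequences whose empirical law and mean converge to a law $P$ and its finite positive mean. The marks are i.i.d. In both cases the local limit $\mu$ is a unimodular Galton--Watson tree.

\begin{thm}\label{t:gw}
For any permissive model on a Galton--Watson sequence with limit $\mu$, the following hold.
\begin{enumerate}
\item[(a)] The supremum $\tP_\mu$ is attained, and $\limsup_n\phi_n\le\tP_\mu$.
\item[(b)] If $\psi>0$ and there is no symmetry breaking, then $\phi_n\to\tP_\mu$.
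\item[(c)] Suppose that $\phi_n\to\tP_\mu$, and let $\si_n\sim\nu_{G_n}$. Then every subsequential local weak limit of $(G_n,\si_n)$ is a mixture of chains $\nu^{\bh}$ with $\bh\in\hloc$ and $\Phi(\bh)=\tP_\mu$.
\end{enumerate}
\end{thm}

\subsection{Results for general limiting trees}

\subsubsection{Variational principle}

\begin{thm}\label{t:attain}
For any permissive model and any unimodular $\mu$ of finite entropy, $\Phi$ attains its supremum on $\hloc$. If the model is homogeneous, then $\mathcal H^\star$ is nonempty and $\tP_\mu=\max_{\mathcal H^\star}\Phi$.
\end{thm}

For instance, the independent set model on the Poisson Galton--Watson tree has a tree-measurable solution of \eqref{e:bp} at every fugacity. As in \cite{DMS}, the message $h_{x\to y}$ is allowed to depend on both sides of the edge. Example \ref{x:rot} shows that the supremum need not be attained when the entropy is infinite.

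\subsubsection{Annealed free energy}

Let $P$ be the law of $D_o$ under $\mu$. Fix degree sequences on $[n]$, with even sums $M_n$, whose empirical laws tend to $P$ and which satisfy $M_n/n\to\bar d$. A \emph{configuration} is a perfect matching of the $M_n$ half-edges, viewed as a multigraph. For a marked configuration $G$, let $L(G)$ be the law of its universal cover rooted above a uniform vertex. For a set $B$ of laws, let $\G_n(B)$ be the set of marked configurations with $L(G)\in B$. A \emph{ball} is a closed ball of positive radius in a fixed metric for weak convergence.

\begin{thm}\label{t:ann}
For any permissive model and any unimodular $\mu$ of finite entropy, the following hold.
\begin{enumerate}
\item[(a)] As the ball $B$ around $\mu$ shrinks, the lower and upper limits in $n$ of
\[
\frac1n\log\Big(\frac1{|\G_n(B)|}\sum_{G\in\G_n(B)}Z_G\Big)
\]
both tend to $\tP_\mu$.
\item[(b)] There is a sequence of simple graphs $G_n\lwc\mu$ with $\limsup\phi_n\le\tP_\mu$, and another with $\liminf\phi_n\ge\tP_\mu$. Consequently, if $\phi_n$ converges along every sequence $G_n\lwc\mu$, then its limit is $\tP_\mu$.
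\end{enumerate}
\end{thm}

\subsubsection{Symmetry breaking}

Graphs with the same local limit can differ in their global structure, as do the random regular graph and the random bipartite regular graph. The next definition allows any structure of this kind with finitely many types.

\begin{dfn}\label{d:planted}
Let $G_n^\circ$ be marked configurations on $[n]$ whose mean degree tends to $\bar d$, and for which the law of $c^k_\star$ under $L(G_n^\circ)$ tends to its law under $\mu$. Give the half-edges arbitrary \emph{hidden types} $t_{x\to y}$ from a finite set not depending on $n$. The \emph{label} of the half-edge $x\to y$ is the pair $\big((c^k,t)_{x\to y},(c^k,t)_{y\to x}\big)$. A \emph{rewiring} of $G_n^\circ$ is a matching which pairs each half-edge with one of the reversed label. A sequence of uniformly random rewirings $G_n$ is called \emph{$k$-planted} for $\mu$. We set
\[
\phi^-(\mu)=\lim_{k\to\infty}\inf\,\liminf_{n\to\infty}\phi_n,\qquad
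\phi^+(\mu)=\lim_{k\to\infty}\sup\,\limsup_{n\to\infty}\phi_n,
\]
with the infimum and supremum over all $k$-planted sequences.
\end{dfn}

By induction on $r$ in \eqref{e:ck}, rewiring does not change $c^k$. The classes of $k$-planted sequences decrease in $k$, so the limits exist.

\begin{thm}\label{t:sb}
Let $\psi>0$, and let $\mu$ be unimodular of finite entropy. Then
\[
\phi^-(\mu)\le\tP_\mu\le\sP_\mu=\phi^+(\mu),
\]
and exactly one of the following holds.
\begin{enumerate}
\item[(a)] There is no symmetry breaking, and $\phi^-(\mu)=\phi^+(\mu)=\tP_\mu$.
\item[(b)] There is symmetry breaking, and $\phi_n$ fails to converge along some sequence of simple graphs $G_n\lwc\mu$.
\end{enumerate}
\end{thm}

Call $\psi$ \emph{monotone} if $\X$ can be totally ordered so that
\[
\psi(s,t)\psi(s',t')\ge\psi(s,t')\psi(s',t)\qquad\text{whenever }s>s'\text{ and }t>t'.
\]

\begin{thm}\label{t:class}
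Let $\psi>0$.
\begin{enumerate}
\item[(a)] If $\psi$ is monotone, then there is no symmetry breaking for any finite family of fields and any unimodular $\mu$ of finite entropy.
\item[(b)] If $\psi$ is not monotone, then there are a finite family of fields and a marked regular tree $\mu$ of finite entropy with symmetry breaking. In particular, $\phi_n$ fails to converge along some $G_n\lwc\mu$.
\end{enumerate}
\end{thm}

The ferromagnetic Potts interaction with $q\ge3$ falls under (b).

\begin{rmk}
In case (a) of Theorem \ref{t:sb} we do not prove that $\phi_n\to\tP_\mu$ along every deterministic sequence. Also, the inequality in Theorem \ref{t:gw}(a) can be strict, and the condition in Theorem \ref{t:gw}(b) is sufficient but not necessary. The Ising antiferromagnet on random regular graphs illustrates both points \cite{CLMS}.
\end{rmk}

\subsection*{Outline of the paper}
\begin{itemize}
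\item Section \ref{s:tree} takes place on the tree. It proves the difference formula for the Bethe entropy and Theorem \ref{t:attain}.
\item Section \ref{s:count} counts configurations and proves Theorem \ref{t:ann} and Theorem \ref{t:gw}(a),(c).
\item Section \ref{s:sb} bounds all moments of $Z_G$ in terms of $\sP_\mu$, and deduces Theorem \ref{t:sb} and Theorem \ref{t:gw}(b).
\item Section \ref{s:class} proves Theorem \ref{t:class}.
\end{itemize}

\section{Bethe prediction as an equilibrium problem}\label{s:tree}

\subsection{Preliminaries}

Let $\U$ be the set of unimodular laws with root degree law $P$ and marks in $\A$. Let $\widehat\U$ be the same set with marks $(a_x,\si_x)\in\A\times\X$, and write $\hat c^{k,r}$ and $\hat c^k$ for the colorings \eqref{e:ck} built from these marks. We say that $\nu\in\widehat\U$ is \emph{over} $\mu$ if forgetting the spins gives $\mu$. Its \emph{energy} is
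\[
U(\nu)=\E_\nu\Big[\bar\xi_{a_o}(\si_o)+\frac12\sum_{j\in\pd o}\xi(\si_o,\si_j)\Big]\in[-\infty,\infty).
\]

For any event $F$, unimodularity gives
\[
\P\big((T,j)\in F\text{ for some }j\in\pd o\big)\le\E[D_o;(T,o)\in F].
\]
Consider a family of unimodular laws with uniformly integrable root degree. Iterating the inequality shows that the largest degree within any fixed distance of the root is tight. So the family is precompact if the marks lie in a compact space, and its limit points are unimodular. Along such a family $U$ is upper semicontinuous. Also $S(c^k)$ is continuous, because degrees above $K$ contribute at most $C_k\E[D_o;D_o>K]$. In particular $\U$ and $\widehat\U$ are compact, and
\begin{equation}\label{e:Uk}
\U_k(\mu)=\{\mu'\in\U:\ c^k_\star\text{ has the same law under }\mu'\text{ and }\mu\}
\end{equation}
are compact sets decreasing to $\{\mu\}$.

Let $T_\star$ consist of $a_o$ and the randomly ordered list $(T_{j\to o})_{j\in\pd o}$, and let $T_e=(T_{x\to y},T_{y\to x})$. Neither includes the spins. For a coloring $z$ of $(T,\si)$ put
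\[
S(z\mid T)=H(z_\star\mid T_\star)-\frac{\bar d}2H(z_e\mid T_e).
\]
Write $z\vee w$ for the coloring by pairs. The $\sigma$-fields of $c^l_\star$ and $c^l_e$ increase to those of $T_\star$ and $T_e$. Martingale convergence, with domination by a multiple of $D_o+1$, therefore gives
\begin{equation}\label{e:mart}
\lim_{l\to\infty}\big[S(z\vee c^l)-S(c^l)\big]=S(z\mid T).
\end{equation}

\begin{lem}\label{l:refine}
Let $z$ be a coloring. Let $w$ be a coloring of directed edges such that $w_{o\to j}$ is a function of $z_\star$ and of the position of $j$. Then
\[
S(z\vee w)\le S(z),\qquad S(z\vee w\mid T)\le S(z\mid T).
\]
If the second inequality is an equality, then the law of $(T_\star,(z\vee w)_\star)$ is determined by that of $(T_\star,z_\star)$.
\end{lem}

\begin{proof}
The only new entries of the star are the incoming colors $w_{j\to o}$. By subadditivity, and by dropping part of the conditioning,
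\[
H\big((w_{j\to o})_{j}\mid z_\star\big)\le\bar d\,H(w_{y\to x}\mid z_e,w_{x\to y}).
\]
On the other hand, reversal invariance gives
\[
H(w_e\mid z_e)=H(w_{y\to x}\mid z_e)+H(w_{y\to x}\mid z_e,w_{x\to y})\ge2H(w_{y\to x}\mid z_e,w_{x\to y}).
\]
This proves the first inequality. The second is obtained by conditioning throughout on $T_\star$ or $T_e$.

Equality forces the $w_{j\to o}$ to be independent given $(T_\star,z_\star)$, each following its conditional law given the pair $(T_e,z_e)$ at its own edge. By reversal invariance that conditional law can be read off from the conditional law of an outgoing color. The latter is determined by the law of $(T_\star,z_\star)$.
\end{proof}

Apply the lemma successively to $c^{k,1},\dots,c^{k,k}$. If the vertex colors of $z$ determine the marks, we get
\begin{equation}\label{e:mono}
S(z\vee c^k)\le S(z).
\end{equation}
The same holds for $\hat c^k$ if they also determine the spins, with or without conditioning on $T$. Hence $S(c^k)$ and $S(\hat c^k\mid T)$ are nonincreasing in $k$, and $\Sigma(\mu)\le\log|\A|$. As a decreasing limit of continuous functions, \emph{$\Sigma$ is upper semicontinuous on $\U$ and on $\widehat\U$.}

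\begin{lem}\label{l:finite}
If $T_{x\to y}$ and $T_{y\to x}$ have mutual information $J$ under $\vec\mu$, then $\Sigma(\mu)\ge-\bar dJ$. For a unimodular Galton--Watson tree with i.i.d.\ marks of law $\alpha$, we have $\Sigma(\mu)=H(\alpha)$.
\end{lem}

\begin{proof}
Let $\eta=H(c^k_{y\to x})$. The chain rule gives
\[
H(c^k_\star\mid D_o)\ge\bar d\,H(c^k_{y\to x}\mid T_{x\to y})\ge\bar d(\eta-J),
\]
while $H(c^k_e)\le2\eta$. In the Galton--Watson case the incoming colors are i.i.d., and together with $a_o$ they determine the outgoing ones. So $H(c^k_\star\mid D_o)=H(\alpha)+\bar d\eta$, and $H(c^k_e)=2\eta$.
\end{proof}

\subsection{The Bethe entropy as a difference}

For $\nu$ over $\mu$, let $\bh^\nu$ be the family of conditional laws of $\si_o$ given $(T,o)$ and of $(\si_x,\si_y)$ given $T_e$. The choice and the ordering of neighbors of the root are independent of the spins. So these laws are consistent, and they are also the conditional laws given $T_\star$. Reversal invariance gives the transposition property. Thus $\bh^\nu\in\hloc$, and $U(\nu)=\Phi(\bh^\nu)-\SB(\bh^\nu)$.

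\begin{ppn}\label{p:diff}
For every $\nu$ over $\mu$,
\begin{equation}\label{e:diff}
\Sigma(\nu)\le\Sigma(\mu)+\SB(\bh^\nu).
\end{equation}
If $\mu$ has finite entropy, equality holds if and only if $\nu=\nu^{\bh}$ for some $\bh\in\hloc$.
\end{ppn}

\begin{proof}
For $k\le l$, two applications of \eqref{e:mono} give
\[
S(\hat c^l)\le S(\hat c^k\vee c^l)\le S(\hat c^k).
\]
Let $l\to\infty$ using \eqref{e:mart}, and then let $k\to\infty$. This yields
\begin{equation}\label{e:AR}
\Sigma(\nu)=\Sigma(\mu)+\lim_{k\to\infty}S(\hat c^k\mid T),
\end{equation}
where both sides may be $-\infty$. Write $\bh=\bh^\nu$. By subadditivity given $T_\star$ and $\si_o$,
\begin{equation}\label{e:star}
S(\hat c^1\mid T)\le\E\Big[H(\bar h_o)+\sum_{j\in\pd o}\big(H(\bh_{oj})-H(\bar h_o)\big)-\frac12\sum_{j\in\pd o}H(\bh_{oj})\Big]=\SB(\bh).
\end{equation}
Equality holds exactly when the $\si_j$ are conditionally independent. Since $S(\hat c^k\mid T)$ is nonincreasing, \eqref{e:diff} follows.

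Suppose that $\nu=\nu^{\bh}$. Then \eqref{e:star} is an equality. Put $\eta=H(\hat c^k_{y\to x}\mid T_e,\si_y)$. By the Markov property, passing from $\hat c^1$ to $\hat c^k$ raises the conditional entropy of the star by $\bar d\eta$ and that of the edge by $2\eta$. So $S(\hat c^k\mid T)=\SB(\bh)$ for all $k$, and \eqref{e:diff} is an equality.

Conversely, suppose that equality holds and $\Sigma(\mu)$ is finite. Then \eqref{e:star} is an equality, so $(T_\star,\hat c^1_\star)$ has the same law under $\nu$ and $\nu^{\bh}$. Moreover, under both laws, each step from $\hat c^{k,r}$ to $\hat c^{k,r+1}$ is a case of equality in Lemma \ref{l:refine}. By induction $\hat c^k_\star$ has the same law under $\nu$ and $\nu^{\bh}$, for every $k$. Hence $\nu=\nu^{\bh}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:attain}]
The laws over $\mu$ form a compact set, on which $\Sigma+U$ is upper semicontinuous and so has a maximum. By Proposition \ref{p:diff},
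\begin{equation}\label{e:eq}
\max_{\nu\text{ over }\mu}\big[\Sigma(\nu)+U(\nu)\big]=\Sigma(\mu)+\tP_\mu .
\end{equation}
This is finite, since the constant spin $\si^{\mathrm p}$ has finite energy. By the case of equality, the maximizers in \eqref{e:eq} are exactly the chains $\nu^{\bh}$ with $\Phi(\bh)=\tP_\mu$. In particular such an $\bh$ exists. The last assertion is \cite[Theorem 1.18(b)]{DMS}.
\end{proof}

\subsection{A tree without a maximizer}

When $\psi>0$ the edge marginals can be optimized out. Let $\Delta$ be the simplex of laws on $\X$, and for $p,q\in\Delta$ set
\[
v_a(p)=\langle\bar\xi_a\rangle_p+H(p),\qquad
g(p,q)=\max\{\langle\xi\rangle_\pi-I(\pi):\pi\text{ couples }p\text{ and }q\}.
\]
The maximizer is unique by strict concavity. The function $g$ is symmetric, and it is continuous because the set of couplings varies continuously with $(p,q)$. Then $\tP_\mu$ and $\sP_\mu$ are the suprema of
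\begin{equation}\label{e:Phip}
\Phi(p)=\E\Big[v_{a_o}(p_o)+\frac12\sum_{j\in\pd o}g(p_o,p_j)\Big]
\end{equation}
over $\Delta$-valued vertex labelings $p$ which are, respectively, tree-measurable and unimodular.

\begin{ex}\label{x:rot}
Let $\Omega=(\mathbb R/\mathbb Z)\times\mathbb Z_3$ with Haar measure, and let $\theta$ be translation by $(\sqrt2,1)$. Then $\theta^2$ is ergodic. Label the $4$-regular tree by points $\omega_x\in\Omega$, with $\omega_o$ uniform, so that each $x$ has two neighbors labeled $\theta\omega_x$ and two labeled $\theta^{-1}\omega_x$. The mark of a vertex labeled $(u,i)$ is $(\mathbf 1\{u\in[0,\frac12)\},i)$. This gives a unimodular law $\mu$, under which the rooted marked tree and $\omega_o$ determine each other.

Take $\X=\{\pm1\}$, trivial fields, and $\xi(\si,\si')=-\beta\mathbf 1\{\si=\si'\}$. For tree-measurable $p$,
\[
\Phi(p)=\int\Gamma\big(p(\omega),p(\theta\omega)\big)\,d\omega,\qquad
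\Gamma(p,q)=\tfrac12H(p)+\tfrac12H(q)+2g(p,q).
\]
Let $m(p)$ be the mean of $p$. We have $\Gamma(\delta_{+1},\delta_{-1})=0$. As $\beta\to\infty$, the maximum of $\Gamma$ over $\{m(p)m(q)\ge0\}$ tends to $-\log2$, since in the limit the two spins must disagree and so $m(p)=m(q)=0$. Hence for large $\beta$ every maximizer of $\Gamma$ has $m(p)m(q)<0$.

By Rokhlin's lemma, $p(\omega)$ can alternate between the two entries of a maximizer outside a set of arbitrarily small measure. So $\tP_\mu=\max\Gamma$. If this value were attained, then $m(p(\omega))$ would change sign at almost every step of $\theta$. That contradicts the ergodicity of $\theta^2$.
\end{ex}

\section{Annealed free energy}\label{s:count}

\subsection{Counting configurations}

The degree sequences are fixed as in Theorem \ref{t:ann}, and $N_n=(M_n-1)!!$ is the number of configurations. The degrees are uniformly integrable. So a set of $o(n)$ vertices carries $o(n)$ half-edges and has $o(n)$ vertices within any fixed distance, whatever the matching. All limit points of $L(G)$ as $n\to\infty$ lie in $\U$. Permissivity gives $|\log Z_G|\le Cn$.

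Suppose that the half-edges have labels from a fixed finite set with an involution, and that their empirical law is $\pi$. By Stirling's formula, the number of matchings which pair each label with its image is either zero or
\begin{equation}\label{e:stir}
N_n\exp\{-\tfrac12M_nH(\pi)+O(\log n)\}.
\end{equation}
A \emph{colored configuration} has arbitrary colors on its vertices and half-edges. Its \emph{star law} is the law of the randomly ordered star at a uniform vertex. The next two statements are versions of the counting theorem of \cite{BC}.

\begin{lem}\label{l:count}
Let $z$ be a coloring of a tree with law in $\U$. Let $Q_n(\ep)$ be the number of colored configurations whose star law is within $\ep$ of the law of $z_\star$ in total variation. Then
\[
\liminf_n\frac1n\log\frac{Q_n(\ep)}{N_n}\ge S(z)\quad\text{for all }\ep>0,\qquad
\lim_{\ep\to0}\limsup_n\frac1n\log\frac{Q_n(\ep)}{N_n}\le S(z).
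\]
\end{lem}

\begin{proof}
A colored configuration is specified in two steps. First assign an ordered star to each vertex, which labels each half-edge by a pair of colors. Then match each half-edge to one with the reversed label.

Vertices of degree above $K$ contribute at most $e^{\delta n}$ assignments, where $\delta\to0$ as $K\to\infty$. For the other vertices we use the method of types, noting that symmetrizing the order can only increase entropy. This bounds the number of assignments by $\exp\{n(H(z_\star\mid D_o)+\ep')\}$ for large $n$, where $\ep'\to0$ with $\ep$. The empirical law of the labels is close to the law of $z_e$, so \eqref{e:stir} gives the upper bound.

For the lower bound, there are $\exp\{nH(z_\star\mid D_o)-o(n)\}$ assignments whose empirical law tends to that of $z_\star$. The law of $z_e$ is invariant under reversal. So a matching exists once we give a new, self-paired label to $o(n)$ of the half-edges, and \eqref{e:stir} counts these matchings. Keep only the vertex colors and the outgoing colors. The result is a colored configuration whose star law tends to that of $z_\star$, and each one arises from at most $e^{o(n)}$ assignments.
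\end{proof}

\begin{ppn}\label{p:ldp}
Let $\mu\in\U$. For every ball $B$ around $\mu$, the set $\G_n(B)$ is nonempty for large $n$, and
\[
\liminf_n\frac1n\log\frac{|\G_n(B)|}{N_n}\ge\Sigma(\mu),\qquad
\lim_{B\downarrow\mu}\limsup_n\frac1n\log\frac{|\G_n(B)|}{N_n}\le\Sigma(\mu).
\]
The same holds for any other finite set of marks.
\end{ppn}

\begin{proof}
For the upper bound, color $G$ by $c^k$, apply Lemma \ref{l:count}, and let $k\to\infty$.

For the lower bound, choose $k$ with $\U_k(\mu)$ inside the interior of $B$. Consider a colored configuration $G$ counted by Lemma \ref{l:count} for $z=c^k$, and take its vertex colors as marks. At all but $\ep n$ vertices, the outgoing colors are obtained from the mark and the incoming colors by \eqref{e:ck}. By induction on the depth, a half-edge carries its true color $c^k$ unless an exceptional vertex lies within distance $k$. So at most $\ep'n$ colors are wrong, with $\ep'\to0$ as $\ep\to0$.

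For small $\ep$ and large $n$, compactness now gives $L(G)\in B$. Moreover each marked configuration arises at most $e^{\ep''n}$ times, with $\ep''\to0$. The lower limit is therefore at least $S(c^k)$, which is finite and at least $\Sigma(\mu)$.
\end{proof}

The weight of $\si$ in \eqref{e:fm} is $\exp\{nU(L(G,\si))\}$. For a closed set $F$ of laws of $(T,\si)$ we claim that
\begin{equation}\label{e:laplace}
\limsup_n\frac1n\log\Big(\frac1{N_n}\sum_{(G,\si):\,L(G,\si)\in F}e^{nU(L(G,\si))}\Big)\le\sup_{\nu\in F\cap\widehat\U}\big[\Sigma(\nu)+U(\nu)\big].
\end{equation}
Indeed, around each $\nu\in F\cap\widehat\U$ take a small ball, on which Proposition \ref{p:ldp} bounds the number of terms and upper semicontinuity bounds $U$. The interiors of finitely many of these balls cover $F\cap\widehat\U$. For large $n$ they then contain every $L(G,\si)$ in $F$.

\begin{lem}\label{l:cycles}
Fix $r$ and $\ep>0$. The proportion of configurations in which more than $\ep n$ vertices have a cycle in their $r$-neighborhood is $e^{-\omega(n)}$.
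\end{lem}

\begin{proof}
Choose $K$ so that at most $\ep n/2$ vertices lie within distance $r$ of a vertex of degree above $K$. Then such a configuration contains $m=\lfloor\delta n\rfloor$ disjoint cycles of length at most $2r+1$ with all degrees at most $K$, for some $\delta>0$. Decrease $\delta$ so that these cycles use at most half of the edges. In a uniform configuration the expected number of such families is at most $C^m/m!$, with $C$ independent of $n$.
\end{proof}

\subsection{Proofs of the annealed formula and its consequences}

\begin{proof}[Proof of Theorem \ref{t:ann}]
(a) In view of Proposition \ref{p:ldp}, we must show that $N_n^{-1}\sum_{G\in\G_n(B)}Z_G$ has exponential rate tending to $\Sigma(\mu)+\tP_\mu$. Apply \eqref{e:laplace} to the laws lying over elements of $B$. By compactness and upper semicontinuity, the right side decreases to \eqref{e:eq} as $B$ shrinks. This is the upper bound.

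For the lower bound, apply Proposition \ref{p:ldp} to a small ball around a maximizer $\nu$ in \eqref{e:eq}. For a pair $(G,\si)$ in this ball, at most $\ep n$ edges have $\psi=0$, and the other factors have product at least $e^{n(U(\nu)-\ep)}$. Reset the endpoints of the violated edges to $\si^{\mathrm p}$. This makes all factors positive, changes at most $\ep'n$ of them, and is at most $e^{\ep'n}$-to-one. Since $\ep$ and $\ep'$ tend to $0$ with the radius of the ball, the lower bound follows.

(b) Fix $B$, $r$ and $\ep$. Discarding the configurations described in Lemma \ref{l:cycles} changes neither $|\G_n(B)|$ nor the sum of $Z_G$ on the exponential scale. Among those which remain, one has $Z_G$ at most the average and one has $Z_G$ at least the average. Let $B$ shrink, $r\to\infty$ and $\ep\to0$ slowly with $n$. We obtain two sequences of multigraphs converging locally to $\mu$, with the stated bounds.

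These have $o(n)$ loops and multiple edges, which we erase. This changes $\log Z$ by $o(n)$, as one sees by setting their endpoints to $\si^{\mathrm p}$ in both graphs. Finally, if $\phi_n$ converges along every sequence, then interlacing shows that the limit is always the same. It must then be $\tP_\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gw}(a),(c)]
Attainment follows from Lemma \ref{l:finite} and Theorem \ref{t:attain}.

Consider the configuration model with marks of law $\alpha$, which we may take to have full support. It is standard that $L(G_n)\to\mu$ in probability. If $B$ is small, each element of $\G_n(B)$ has probability at most $N_n^{-1}e^{-n(H(\alpha)-\ep)}$, and $H(\alpha)=\Sigma(\mu)$. So \eqref{e:laplace} and \eqref{e:eq} give
\[
\E\big[Z_{G_n};L(G_n)\in B\big]\le e^{n(\tP_\mu+2\ep)}
\]
for small $B$ and large $n$. By Markov's inequality,
\begin{equation}\label{e:whp}
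\P\big(\log Z_{G_n}>n(\tP_\mu+\ep)\big)\to0\qquad\text{for every }\ep>0.
\end{equation}
Let $O$ be an open set containing all maximizers in \eqref{e:eq}. Apply the same argument to the closed complement of $O$. It shows that, for some $\delta>0$, the spin configurations with $L(G_n,\si)\notin O$ have total weight at most $e^{n(\tP_\mu-\delta)}$, with probability tending to one.

Given its degrees, an Erd\H{o}s--R\'enyi graph is a configuration model conditioned to be simple. The empirical degree law and its first two moments converge in probability, so the probability of simplicity stays bounded below \cite{Janson}. Both statements therefore hold for these graphs too.

Since $n^{-1}\log Z_{G_n}$ is uniformly integrable, \eqref{e:whp} gives (a). If $\phi_n\to\tP_\mu$, it also gives $n^{-1}\log Z_{G_n}\to\tP_\mu$ in probability. Then $\P(L(G_n,\si_n)\in O)\to1$ for every $O$ as above. So any limit in law of the random measure $L(G_n,\si_n)$ is supported on the compact set of maximizers in \eqref{e:eq}, which are the chains $\nu^{\bh}$ with $\Phi(\bh)=\tP_\mu$. As $G_n$ is locally tree-like, the local weak limit is the barycenter of this limit law. This proves (c).
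\end{proof}

\section{Symmetry breaking and planted graphs}\label{s:sb}

In this section and the next, $\psi>0$. We first show that $\sP_\mu$ controls all moments of the partition function. The point is that one replica can be regarded as a marking of the tree when we bound the next. On regular trees the corresponding fact is the multiplicativity of matrix norms used in \cite{GSV}.

\begin{lem}\label{l:tail}
For every unimodular $\mu$ and $\ep>0$ there is a ball $B$ around $\mu$, not depending on the degree sequences, such that
\[
\big|\{G\in\G_n(B):\log Z_G\ge n(\sP_\mu+\ep)\}\big|\le N_ne^{-\omega(n)} .
\]
\end{lem}

\begin{proof}
The unimodular laws with labels in $\A\times\Delta$ and root degree law $P$ form a compact set, on which \eqref{e:Phip} is continuous. Hence $\mu'\mapsto\sP_{\mu'}$ is upper semicontinuous on $\U$. Choose $B$ so that $\sP_{\mu'}\le\sP_\mu+\ep/2$ for $\mu'\in B\cap\U$.

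Now $Z_G^m$ is the partition function of $m$ replicas $\si^1,\dots,\si^m$. Take any unimodular law of $(T,\si^1,\dots,\si^m)$ over some $\mu'\in B\cap\U$. Let $\nu_i$ be the law of $(T,\si^1,\dots,\si^i)$, and let $U_i$ be the energy of $\si^i$. Apply \eqref{e:diff} with spins $\si^i$ and marks $(a,\si^1,\dots,\si^{i-1})$. Marginals which are measurable with respect to these marks are in particular unimodular over $\mu'$. So
\[
\Sigma(\nu_i)+U_i\le\Sigma(\nu_{i-1})+\sP_{\mu'} .
\]
Sum over $i$ and use \eqref{e:laplace} to get
\[
\sum_{G\in\G_n(B)}Z_G^m\le N_n\exp\big\{n\big(\log|\A|+m\sP_\mu+m\ep/2+o(1)\big)\big\}.
\]
The number of graphs in the statement is thus at most $N_n\exp\{n(\log|\A|-m\ep/2+o(1))\}$, and $m$ is arbitrary.
\end{proof}

For a marked multigraph $G=(V,E)$ and $p\in\Delta^V$ write
\[
\Phi_G(p)=\frac1{|V|}\Big[\sum_{i\in V}v_{a_i}(p_i)+\sum_{(ij)\in E}g(p_i,p_j)\Big].
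\]
For random covers the next bound is part of Vontobel's theorem \cite{Vontobel}.

\begin{lem}\label{l:first}
Let $G_n^\circ$ be configurations with uniformly integrable degrees and half-edge labels from a fixed finite set, and let $G_n$ be a uniform rewiring. Suppose that $p_i$ takes values in a fixed finite subset of $\Delta$, and is a function of the label of any half-edge at $i$. Then
\[
n^{-1}\log\E Z_{G_n}\ge\Phi_{G_n^\circ}(p)-o(1).
\]
\end{lem}

\begin{proof}
Sample $\si_i\sim p_i$ independently. The largest degree is $o(n)$, so Chebyshev's inequality applies. With high probability, the spin counts among the half-edges of each label, and among the vertices with each value of $(a_i,p_i)$, are within $o(n)$ of their means. Hence the total field weight of such spin configurations is at least $\exp\{\sum_iv_{a_i}(p_i)-o(n)\}$.

Fix one of them. Consider the $m$ edges carrying a given pair of mutually reversed labels, and let $p,q$ be the marginals at their two ends. Let $\pi$ be the optimal coupling in $g(p,q)$; it is symmetric if the label is its own reversal. By Stirling's formula, the spin pairs along these edges have counts $m\pi+o(n)$ with probability at least $e^{-mI(\pi)-o(n)}$. On this event their weight is $e^{m\langle\xi\rangle_\pi+o(n)}$. Different pairs of labels are matched independently, and multiplying gives the claim.
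\end{proof}

\begin{ppn}\label{p:planted}
Let $\mu$ be unimodular. For every $\ep>0$ there is $k_0$ such that each $k$-planted sequence with $k\ge k_0$ satisfies
\[
\limsup_n\phi_n\le\sP_\mu+\ep.
\]
If in addition there are $p_i$ as in Lemma \ref{l:first} with $\liminf_n\Phi_{G_n^\circ}(p)\ge\sP_\mu-\ep$, then
\[
\liminf_n\phi_n\ge\sP_\mu-2\ep-C\sqrt\ep,
\]
where $C$ depends only on $\psi$ and $\bar d$.
\end{ppn}

\begin{proof}
Take $B$ from Lemma \ref{l:tail}, and take $k_0$ with $\U_{k_0}(\mu)$ inside the interior of $B$. Rewiring preserves $c^k$, so for large $n$ all rewirings lie in $\G_n(B)$. By \eqref{e:stir} there are at least $N_ne^{-O(n)}$ of them. Therefore
\[
\P\big(\log Z_{G_n}\ge n(\sP_\mu+\ep)\big)=e^{-\omega(n)},
\]
which gives the first claim.

Under the additional hypothesis, Lemma \ref{l:first} gives $\E Z_{G_n}\ge e^{n(\sP_\mu-\ep)-o(n)}$. Since $Z_{G_n}\le e^{O(n)}$, the event just bounded makes a negligible contribution to this expectation. So does the event $\log Z_{G_n}<n(\sP_\mu-2\ep)$. It follows that
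\begin{equation}\label{e:pz}
\P\big(\log Z_{G_n}\ge n(\sP_\mu-2\ep)\big)\ge e^{-2\ep n-o(n)}.
\end{equation}
Exchanging the partners of two half-edges with the same label changes $\log Z$ by at most $4\max|\xi|$. Expose the matching edge by edge and apply Azuma's inequality, as in \cite[Theorem 2.19]{Wormald}. This gives
\begin{equation}\label{e:azuma}
\P\big(|\log Z_{G_n}-n\phi_n|\ge tn\big)\le2e^{-\gamma t^2n}
\end{equation}
for large $n$, with $\gamma>0$ depending only on $\psi$ and $\bar d$. Comparing \eqref{e:pz} with \eqref{e:azuma} proves the second claim.
\end{proof}

Call a function of a rooted tree \emph{local} if, for some $r$, it depends only on the $r$-neighborhood of the root, and is constant on the event that some vertex at distance less than $r$ has degree above $r$. A local function takes finitely many values. For $k>r$ it is determined by $c^k_e$ at any edge leaving the root. Every measurable $\Delta$-valued function is a limit in probability of local ones. By dominated convergence, $\tP_\mu$ is therefore the supremum of \eqref{e:Phip} over local $p$.

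\begin{proof}[Proof of Theorem \ref{t:sb}]
\emph{Step 1: $\phi^+(\mu)=\sP_\mu$.} The upper bound is in Proposition \ref{p:planted}. By continuity of $v_a$ and $g$, there is a unimodular labeling $p$ with finitely many values and $\Phi(p)>\sP_\mu-\ep$. Apply Proposition \ref{p:ldp} with marks $(a,p)$. It provides configurations $(G_n^\circ,p)$ such that $L(G_n^\circ,p)$ tends to the law of $(T,p)$. Use $t_{x\to y}=p_x$ as hidden types. Proposition \ref{p:planted} then gives the lower bound.

\emph{Step 2: $\phi^-(\mu)\le\tP_\mu$.} By the proof of Theorem \ref{t:ann}(a), there is a ball $B$ such that for large $n$
\[
\sum_{G\in\G_n(B)}Z_G\le N_ne^{n(\Sigma(\mu)+\tP_\mu+\ep)} .
\]
Take any $k$ with $\U_k(\mu)$ inside the interior of $B$. By Proposition \ref{p:ldp} there are balls $B_n\downarrow\mu$ with $|\G_n(B_n)|\ge N_ne^{n\Sigma(\mu)-o(n)}$. Rewiring with trivial hidden types partitions the marked configurations into classes. The union of the classes which meet $\G_n(B_n)$ lies in $\G_n(B)$ for large $n$. So on one of these classes the average of $Z_G$ is at most $e^{n(\tP_\mu+\ep)+o(n)}$. This defines a $k$-planted sequence, and Jensen's inequality gives $\limsup\phi_n\le\tP_\mu+\ep$.

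\emph{Step 3: no symmetry breaking.} Suppose that $\tP_\mu=\sP_\mu$. Choose a local $p$ with $\Phi(p)>\sP_\mu-\ep$. Let $k$ be large, and evaluate $p$ on the base graphs of an arbitrary $k$-planted sequence. Then $p_i$ is a function of the label of each half-edge at $i$, and $\Phi_{G_n^\circ}(p)\to\Phi(p)$. Proposition \ref{p:planted} gives $\phi^-(\mu)\ge\sP_\mu$, so (a) holds.

\emph{Step 4: symmetry breaking.} Suppose that $\tP_\mu<\sP_\mu$. The sequences of Step 1 can all be built on the same degree sequences. By \eqref{e:stir}, Lemma \ref{l:cycles} and \eqref{e:azuma}, they have realizations with few short cycles and with $n^{-1}\log Z$ close to its mean. Let $k\to\infty$ and $\ep\to0$ slowly with $n$, and erase loops and multiple edges. This gives simple graphs $G_n\lwc\mu$ with $\phi_n\to\sP_\mu$. Interlacing them with the first sequence of Theorem \ref{t:ann}(b) proves (b).
\end{proof}

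\begin{proof}[Proof of Theorem \ref{t:gw}(b)]
Condition the configuration model on its marks and on the labels given by $c^k$. It is then a uniform rewiring, and the law of $c^k_\star$ under $L(G_n)$ converges in probability to its law under $\mu$. Along any subsequence on which this convergence is almost sure, we have a $k$-planted sequence almost surely. Since $k$ is arbitrary, Theorem \ref{t:sb}(a) and \eqref{e:azuma} give $n^{-1}\log Z_{G_n}\to\tP_\mu$ in probability. This transfers to Erd\H{o}s--R\'enyi graphs as in the proof of part (a), and uniform integrability gives $\phi_n\to\tP_\mu$.
\end{proof}

\section{Application to vertex-dependent fields}\label{s:class}

\subsection{Monotone interactions}

Ruozzi \cite{Ruozzi} proved that if a factor graph has binary variables and nonnegative log-supermodular factors, then each of its $N$-fold covers has partition function at most the $N$th power of the original one. Encode a spin $s$ of the ordered set $\X$ by the bits $(\mathbf 1\{s\ge t\})_{t\in\X}$. Extend $\bar\psi_a$ and a monotone $\psi$ by zero outside the encoded values, which form sublattices. The resulting factors are log-supermodular. Hence, for monotone $\psi$,
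\begin{equation}\label{e:ruozzi}
Z_{G'}\le Z_G^N\qquad\text{for every $N$-fold cover $G'$ of a simple marked graph $G$.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:class}(a)]
Let $G$ be a simple marked graph and $G'$ a cover of $G$. A uniform $m$-fold cover of $G'$ is a uniform rewiring of $m$ disjoint copies of $G'$, with each half-edge labeled by its image in $G'$. Letting $m\to\infty$ in Lemma \ref{l:first} and \eqref{e:ruozzi} gives
\begin{equation}\label{e:cover}
\Phi_{G'}(p)\le|V(G)|^{-1}\log Z_G\qquad\text{for all }p\in\Delta^{V(G')}.
\end{equation}

Take a unimodular labeling $p$ with finitely many values and $\Phi(p)>\sP_\mu-\ep$. Let $\rho_x$ be the conditional law of $p_x$ given $(T,x)$. Let $W(\rho,\rho')$ be the largest mean of $g$ under a coupling of $\rho$ and $\rho'$. The conditional law of $(p_x,p_y)$ given $T_e$ is such a coupling, so
\[
\E\Big[\langle v_{a_o}\rangle_{\rho_o}+\frac12\sum_{j\in\pd o}W(\rho_o,\rho_j)\Big]>\sP_\mu-\ep.
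\]
As $W$ is continuous, this remains true when $\rho$ is replaced by a suitable local function whose probabilities are multiples of $1/N$, for some $N$.

Let $G_n\lwc\mu$ be the first sequence of Theorem \ref{t:ann}(b), and evaluate $\rho$ on $G_n$. Above each vertex $i$ place $N$ vertices whose labels $p$ have empirical law $\rho_i$. Above each edge $(ij)$ match the two fibers so as to maximize the sum of $g$. By Birkhoff's theorem the maximum is $NW(\rho_i,\rho_j)$. The resulting cover $G_n'$ satisfies $\liminf\Phi_{G_n'}(p)>\sP_\mu-\ep$. By \eqref{e:cover},
\[
\sP_\mu-\ep\le\liminf_n\phi_n\le\tP_\mu .\qedhere
\]
\end{proof}

\subsection{Non-monotone interactions}

Strong fields restrict each vertex to two spins, and the model then becomes an Ising model. We show that a non-monotone interaction yields a frustrated one. The graph on pairs of spins used below is borrowed from the classification of conservative valued constraint problems \cite{KZ}.

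\begin{proof}[Proof of Theorem \ref{t:class}(b)]
For ordered pairs $u=(s,s')$ and $w=(t,t')$ of distinct spins, put
\[
J(u,w)=\tfrac14\big[\xi(s,t)+\xi(s',t')-\xi(s,t')-\xi(s',t)\big].
\]
This is symmetric in $u$ and $w$, and it changes sign when either pair is reversed. We claim that there is a cyclic sequence $(u_i)_{i\in\mathbb Z_\ell}$ such that the numbers $J_i=J(u_i,u_{i+1})$ have negative product.

Suppose not. Consider the graph on unordered pairs, with loops allowed, in which $u$ and $w$ are adjacent if $J(u,w)\ne0$. By propagating signs along a spanning forest, we can orient the pairs so that $J\ge0$ on all chosen orientations. Define
\[
\kappa(s)=\sum_{(t,t')}[\xi(s,t)-\xi(s,t')],
\]
summing over the chosen orientations. For a chosen $u=(s,s')$ we have $\kappa(s)-\kappa(s')=4\sum_wJ(u,w)\ge0$, with equality only if $J(u,\cdot)$ vanishes. Order $\X$ by $\kappa$, breaking ties arbitrarily. Then each pair $s>s'$ either is a chosen orientation or has $J((s,s'),\cdot)=0$. So $\psi$ is monotone, a contradiction. This proves the claim, and by running three times around the sequence we may assume $\ell\ge3$.

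Let $\mu$ be the $2d$-regular tree with marks in $\mathbb Z_\ell$, in which the root mark is uniform and a vertex of mark $i$ has $d$ neighbors of each mark $i\pm1$. It is unimodular, and it has finite entropy by Lemma \ref{l:finite}. A tree-measurable $p_x$ depends only on the mark of $x$.

For now let $\bar\psi_i$ vanish outside $u_i$, and identify the two entries of $u_i$ with $+1$ and $-1$. On an edge with marks $i$ and $i+1$, the function $\xi$ equals $J_i\si\si'$ plus a function of $\si$ plus a function of $\si'$. Choose $\bar\xi_i$ on $u_i$ to cancel these single-spin terms. What remains is the Ising model with couplings $J_i$ and no field.

On the tree there are two spin configurations with $J_i\si\si'=|J_i|$ on every edge. Point masses at a uniform choice between them form a unimodular labeling, so
\[
\sP_\mu\ge\frac d\ell\sum_i|J_i| .
\]
Let $g_i$ be the function $g$ for the interaction $J_i\si\si'$. Then $g_i(p,q)\le|J_i|$. Equality requires two independent spins whose product is the sign of $J_i$, so $p$ and $q$ must be point masses. Since $\prod_iJ_i<0$, equality cannot hold on all $\ell$ edges at once. By compactness there is $\delta>0$, not depending on $d$, such that
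\[
\tP_\mu\le\log2+\frac d\ell\Big(\sum_i|J_i|-\delta\Big).
\]
For large $d$ this gives $\tP_\mu<\sP_\mu$.

Finally, replace the zero values of the fields by $\eta>0$. The lower bound on $\sP_\mu$ is unaffected. The quantity $\tP_\mu$ is a maximum over the compact set $\Delta^\ell$, and it decreases to its previous value as $\eta\downarrow0$. So symmetry breaking persists for small $\eta$, and Theorem \ref{t:sb}(b) applies.
\end{proof}

For the ferromagnetic Potts interaction with $q\ge3$, the pairs $(1,2),(2,3),(3,1)$ form such a cyclic sequence, with all three couplings negative.

\end{document}
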